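\documentclass[a4paper, 12pt]{article}

\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm, amsmath, amssymb, fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem*{astep}{A-step}
\newtheorem*{pstep}{P-step}
\newtheorem*{cstep}{C-step}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\pl}{\mathsf{pl}}
\newcommand{\mpl}{\mathsf{mpl}}
\newcommand{\bin}{\mathsf{Bin}}
\newcommand{\unif}{\mathsf{Unif}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\rs}{\mathcal{S}}
\newcommand{\supp}{\mathbb{S}}

\title{A short proof of the complete-class theorem \\ for inferential models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Martin's complete-class theorem says that every nested family of confidence regions contains the plausibility regions of a valid inferential model (IM). Here I give a short proof in which the auxiliary variable lives under the graph of the p-value function. Cutting this region at a uniformly distributed height gives a predictive random set whose plausibility contour is the p-value function itself. The argument needs no general validity theorem and no compatibility condition, and it applies to arbitrary sample and parameter spaces. It also determines exactly when the plausibility and confidence regions can be equal, which corrects the equality clause of the original statement at boundary points.
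\end{abstract}

\section{Introduction}
\label{S:intro}

An inferential model \citep[IM,][]{imbasics} expresses the data as a function of the parameter and an auxiliary variable, and predicts the latter with a random set. Valid IMs produce confidence regions. The complete-class theorem of \citet[][Theorem~3]{martin2017} is a converse, and the purpose of this paper is to prove it more simply.

To fix notation, let $X \in \XX$ have distribution $\prob_{X|\theta}$, $\theta \in \Theta$, and let $\phi(\theta)$ be the quantity of interest, with range $\Phi = \phi(\Theta)$. Here $\XX$ is any measurable space and $\Theta$ is any non-empty set. Given are regions $C_\alpha(x) \subseteq \Phi$ with
\begin{equation}
\label{eq:coverage}
\prob_{X|\theta}\{C_\alpha(X) \ni \phi(\theta)\} \geq 1-\alpha, \quad \theta \in \Theta, \quad \alpha \in (0,1),
\end{equation}
which are {\em nested} in the sense that, for every $x$,
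\begin{equation}
\label{eq:nested}
C_\beta(x) \subseteq C_\alpha(x) \;\text{ for $\beta \geq \alpha$}, \quad \text{and} \quad \bigcap_\alpha C_\alpha(x) \neq \varnothing.
\end{equation}
Martin assumes further that $\bigcup_\alpha C_\alpha(x) = \Phi$ and that the model has an association $X = a(\theta,U)$ which is ``compatible'' with the regions. He concludes that there is a valid (fused) IM whose marginal plausibility regions satisfy $\Pi_\alpha^\phi(x) \subseteq C_\alpha(x)$ for all $x$ and $\alpha$, with equality at any level where the coverage is exact. His proof pulls the regions back through the association, takes closures, appeals to two validity theorems, and compares the resulting plausibility with $C_\alpha$ through an auxiliary index. The result is developed further in \citet[][Section~5]{martin2021}.

Short arguments are known for weaker conclusions. The p-value function of the regions defines a valid plausibility function \citep{balch2012, martin2017, denoeux.li}, and this suffices when an IM is understood simply as a possibility measure, as in \citet{martin2025}. No association or predictive random set is then produced. The closest earlier work is \citet[][Theorem~4.1]{cui.hannig}, where a confidence curve is represented by an IM with a one-sided random set. Their association, like those in \citet{martin2018}, ties the auxiliary variable only to the value of a statistic, so it does not generate the data. In the conservative case it also carries an unknown quantile function as an extra parameter.

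From Cui and Hannig I take the idea of adapting the association to the confidence procedure. What is new here, as far as I know, is the use of the region under the graph of the p-value function as the auxiliary space. This gives an association that does generate the data, and an IM meeting every requirement in \citet{martin2017}, whose contour can be read off from the definition of the space. Only \eqref{eq:coverage} and \eqref{eq:nested} are used.

One part of the original statement must be amended. The equality clause is false as printed, already for the closed normal-theory interval, because plausibility regions are defined by a strict inequality. I prove equality up to the points of plausibility exactly $\alpha$, and literal equality in every case where any IM could deliver it. Neither conclusion needs exact coverage.

Section~\ref{S:defs} gives the definitions and Section~\ref{S:main} the theorem and its proof. The remarks and examples in Sections~\ref{S:remarks}--\ref{S:examples} are not needed for the proof.

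\section{What has to be constructed?}
\label{S:defs}

A {\em fused IM}, in the sense of \citet[][Sections~3 and 4.1]{martin2017}, is specified in three steps.

\begin{astep}
Choose a probability space $(\UU, \prob_U)$, with a topology whose closed sets are measurable, and a map $a$ such that $a(\theta,U) \sim \prob_{X|\theta}$ when $U \sim \prob_U$. For $S \subseteq \UU$, write
\[ \Theta_x(S) = \{\theta: x = a(\theta,u) \text{ for some $u \in S$}\}. \]
\end{astep}

\begin{pstep}
For each $\vartheta \in \Theta$, choose a random set $\rs_\vartheta$ with values in a collection $\supp_\vartheta$, such that:
\begin{itemize}
\item[P1.] $\supp_\vartheta$ is a chain of closed subsets of $\UU$ that includes $\varnothing$ and $\UU$;
\item[P2.] $\prob(\rs_\vartheta \subseteq K) = \sup\{\prob_U(S): S \in \supp_\vartheta, \, S \subseteq K\}$ for all $K \subseteq \UU$.
\end{itemize}
\end{pstep}

\begin{cstep}
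Define the plausibility function by
\[ \pl_x(\{\vartheta\}) = \prob\{\Theta_x(\rs_\vartheta) \ni \vartheta\}, \qquad \pl_x(A) = \sup_{\vartheta \in A} \pl_x(\{\vartheta\}), \quad A \subseteq \Theta. \]
It is required that, for all $x$ and $\vartheta$,
\begin{equation}
\label{eq:proper}
\prob\{\Theta_x(\rs_\vartheta) \neq \varnothing\} = 1 \quad \text{and} \quad \pl_x(\Theta) = 1.
\end{equation}
\end{cstep}

The IM is {\em valid} if
\[ \prob_{X|\theta}\{\pl_X(A) \leq \alpha\} \leq \alpha \quad \text{whenever $\theta \in A \subseteq \Theta$ and $\alpha \in (0,1)$}, \]
with outer probability understood if the event is not measurable. Its marginal contour and marginal plausibility regions are
\[ \mpl_x(\{\varphi\}) = \sup_{\vartheta: \phi(\vartheta) = \varphi} \pl_x(\{\vartheta\}), \qquad \Pi_\alpha^\phi(x) = \{\varphi \in \Phi: \mpl_x(\{\varphi\}) > \alpha\}. \]

\section{An IM under the graph of the p-value function}
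\label{S:main}

\subsection{Two standard facts}
\label{SS:facts}

The first fact is the randomized probability integral transform \citep[e.g.,][]{ruschendorf}. If $Z$ has distribution function $G$, and $W \sim \unif(0,1)$ is independent of $Z$, then
\begin{equation}
\label{eq:pit}
V = G(Z-) + W\{G(Z) - G(Z-)\} \quad \text{satisfies} \quad V \sim \unif(0,1), \quad V \leq G(Z).
\end{equation}
To check uniformity, take $v \in (0,1)$ and the least $z$ with $G(z) \geq v$. Then $V < v$ on $\{Z < z\}$ and $V \geq v$ on $\{Z > z\}$, while $\prob(Z = z, V < v) = v - G(z-)$. Hence $\prob(V < v) = v$.

The second fact concerns products. Any family of probability spaces has a product \citep{kakutani1}, and, for any index set $I$, the closed subsets of $[0,1]^I$ are measurable for the completed product of Lebesgue measures \citep{kakutani2}. The latter statement serves only to meet the topological convention in the A-step; the sets actually used below are plainly measurable. Its short proof is recalled in Section~\ref{SS:space}.

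\subsection{The complete-class theorem}

Define the p-value function \citep[cf.][]{birnbaum1961} by
\[ p_x(\vartheta) = \sup\{\alpha \in (0,1): C_\alpha(x) \ni \phi(\vartheta)\}, \quad \text{with $\sup\varnothing = 0$}. \]
It is measurable in $x$ because, by nesting, the supremum can be restricted to rational $\alpha$.

\begin{thm}
\label{thm:main}
Suppose that the regions $C_\alpha$ satisfy \eqref{eq:coverage} and \eqref{eq:nested}. Then there is a valid fused IM for $\theta$ such that, for all $x \in \XX$ and $\alpha \in (0,1)$,
\begin{equation}
\label{eq:main}
\Pi_\alpha^\phi(x) = \bigcup_{\beta > \alpha} C_\beta(x) \subseteq C_\alpha(x) \subseteq \{\varphi: \mpl_x(\{\varphi\}) \geq \alpha\}.
\end{equation}
Moreover, $\Pi_\alpha^\phi(x) = C_\alpha(x)$ at every pair $(x,\alpha)$ where equality is attained by any IM whose regions lie inside the confidence regions at all levels.
\end{thm}

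\begin{proof}
Let $Y_\vartheta \sim \prob_{X|\vartheta}$, and let $G_\vartheta$ be the distribution function of $Z_\vartheta = p_{Y_\vartheta}(\vartheta)$. If $Z_\vartheta \leq t < \alpha$, then $C_\alpha(Y_\vartheta)$ misses $\phi(\vartheta)$. Letting $\alpha \downarrow t$ in \eqref{eq:coverage} therefore gives
\begin{equation}
\label{eq:super}
G_\vartheta(t) \leq t, \quad t \in [0,1].
\end{equation}
So \eqref{eq:pit} supplies a uniform variable $V_\vartheta \leq G_\vartheta(Z_\vartheta) \leq Z_\vartheta$. That is, $(Y_\vartheta, V_\vartheta)$ is a random point of the region under the graph,
\[ \UU_\vartheta = \{(y,v) \in \XX \times [0,1]: v \leq p_y(\vartheta)\}. \]

For the A-step, draw these points independently: let $\UU = \prod_\vartheta \UU_\vartheta$, with elements $u = (y_\vartheta, v_\vartheta)_{\vartheta \in \Theta}$, let $\prob_U$ be the completed product law, and put
\[ a(\theta,u) = y_\theta. \]
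Then $a(\theta,U) \sim \prob_{X|\theta}$. Give $\UU$ the topology induced by $u \mapsto (v_\vartheta)_\vartheta \in [0,1]^\Theta$. Its closed sets are measurable by Section~\ref{SS:facts}, the $V_\vartheta$ being independent uniforms.

For the P-step, cut at a uniform height: with $T \sim \unif(0,1)$, put
\[ S_t(\vartheta) = \{u: v_\vartheta \geq t\}, \qquad \supp_\vartheta = \{S_t(\vartheta): t \geq 0\}, \qquad \rs_\vartheta = S_T(\vartheta). \]
Condition P1 is clear. Since $\prob_U\{S_t(\vartheta)\} = 1-t$ for $t \in [0,1]$, both sides of P2 equal $1 - \inf\{t \geq 0: S_t(\vartheta) \subseteq K\}$.

For the C-step, let $t \in (0,1)$. A point $\theta$ belongs to $\Theta_x(S_t(\vartheta))$ if and only if some $u \in \UU$ has $y_\theta = x$ and $v_\vartheta \geq t$. Coordinates can be chosen separately, every factor of $\UU$ contains $(x,0)$, and $S_t(\vartheta) \neq \varnothing$. So such a $u$ always exists when $\theta \neq \vartheta$, and when $\theta = \vartheta$ it exists exactly if $t \leq p_x(\vartheta)$. Hence
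\begin{equation}
\label{eq:contour}
\pl_x(\{\vartheta\}) = \prob\{T \leq p_x(\vartheta)\} = p_x(\vartheta).
\end{equation}
By \eqref{eq:nested}, some $\hat\theta$ has $p_x(\hat\theta) = 1$. This point lies in all the sets $\Theta_x(S_t(\vartheta))$ just described, so \eqref{eq:proper} holds. If $\theta \in A$, then $\pl_X(A) \geq p_X(\theta)$, so validity follows from \eqref{eq:super}. By \eqref{eq:contour}, $\mpl_x(\{\varphi\}) = \sup\{\beta: C_\beta(x) \ni \varphi\}$, and this, with nesting, gives \eqref{eq:main}.

Finally, if another IM has regions $\widetilde\Pi_\beta^\phi(x) \subseteq C_\beta(x)$ for all $\beta$, then
\[ \widetilde\Pi_\alpha^\phi(x) = \bigcup_{\beta > \alpha} \widetilde\Pi_\beta^\phi(x) \subseteq \bigcup_{\beta > \alpha} C_\beta(x) = \Pi_\alpha^\phi(x) \subseteq C_\alpha(x), \]
which proves the last claim.
\end{proof}

\section{Remarks}
\label{S:remarks}

\subsection{On the conditions of the original theorem}

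The compatibility condition in \citet{martin2017} asks that $\Theta_x(S) \neq \varnothing$ for all $x$ whenever $S$ is the closure of a set $\{u: C_\alpha(a(\vartheta,u)) \ni \phi(\vartheta)\}$. For the association above, this set contains $S_t(\vartheta)$ for $t \in (\alpha,1)$, so the condition holds. Thus the hypothesis that a compatible association exists is always satisfied.

The exactness condition in the original equality clause is
\begin{equation}
\label{eq:exact}
\inf_{\theta: \phi(\theta) = \varphi} \prob_{X|\theta}\{C_\alpha(X) \ni \varphi\} = 1-\alpha \quad \text{for all $\varphi \in \Phi$}.
\end{equation}
By Theorem~\ref{thm:main}, the condition that is actually necessary and sufficient for equality to be attainable is $C_\alpha(x) = \bigcup_{\beta > \alpha} C_\beta(x)$. Section~\ref{SS:normal} shows that \eqref{eq:exact} does not imply it. What \eqref{eq:exact} does imply is that $\Pi_\alpha^\phi$ is exact too, since it lies inside $C_\alpha$ and has coverage at least $1-\alpha$.

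\subsection{On other contours and other associations}
\label{SS:other}

The construction used only \eqref{eq:super} and the fact that $p_x$ attains the value 1. So any $[0,1]$-valued contour, measurable in $x$, with these two properties belongs to a valid fused IM. The inequality $V_\vartheta \leq Z_\vartheta$ behind this is a coupling form of the known description, through level sets, of the probabilities dominated by a possibility measure \citep{couso2001, dubois2004}.

In particular, $p$ can be replaced by its recalibration \citep[cf.][]{plausfn}
\[ q_x(\vartheta) = G_\vartheta\{p_x(\vartheta)\} \leq p_x(\vartheta), \]
because $q_{Y_\vartheta}(\vartheta) \geq V_\vartheta$ and $q_x(\hat\theta) = 1$. This gives the kind of improvement on conservative regions seen in the examples of \citet{martin2017}. The inclusion $\Pi_\alpha^\phi(x) \subseteq C_\alpha(x)$ persists. So does the last inclusion in \eqref{eq:main}, at any level where \eqref{eq:exact} holds. Indeed, if $\phi(\vartheta) = \varphi \in C_\alpha(x)$, then
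\[ q_x(\vartheta) \geq G_\vartheta(\alpha) \geq \prob_{X|\vartheta}\{C_\alpha(X) \not\ni \varphi\}, \]
and the right side has supremum $\alpha$ over such $\vartheta$.

The theorem, here as in the original, asserts the existence of an IM, and the association is part of what is chosen. It would be false for an arbitrary compatible association and topology prescribed in advance; see Section~\ref{SS:normal}. A prescribed association can be kept under further assumptions. Suppose that each $a(\vartheta,\cdot)$ maps onto $\XX$, and that the sets $E_t(\vartheta) = \{u: p_{a(\vartheta,u)}(\vartheta) \geq t\}$ are closed, with $\Theta_x(E_t(\vartheta)) \neq \varnothing$ for all $x$ and $t \leq 1$. Take $\rs_\vartheta = E_T(\vartheta)$, now with $T \sim G_\vartheta$. Then $\prob_U\{E_t(\vartheta)\} = \prob(T \geq t)$, so P2 follows from continuity of probability. Again $\vartheta \in \Theta_x(E_t(\vartheta))$ exactly if $t \leq p_x(\vartheta)$, so the contour is $q$ and the preceding paragraph applies.

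\subsection{On the auxiliary space}
\label{SS:space}

For completeness, here is the standard argument for Kakutani's measurability result. Let $\lambda$ be product Lebesgue measure on $[0,1]^I$. An open set $O$ is a union of non-empty open boxes with rational endpoints, each restricting finitely many coordinates. Choose countably many of them whose union $O_0$ has the largest possible measure, and let $J$ be the countable set of coordinates that they restrict. Write each box $B$ of $O$ as $B' \cap B''$, where $B'$ restricts only coordinates in $J$ and $B''$ only the others. Maximality and independence give
\[ 0 = \lambda(B \setminus O_0) = \lambda(B' \setminus O_0) \, \lambda(B''), \]
and $\lambda(B'') > 0$. There are only countably many sets $B'$, and they cover $O$, so $O \setminus O_0$ lies in a null set.

When $\XX$ is a standard Borel space, both the product measure and the fusion can be avoided. By disintegration \citep[][Theorem~6.10]{kallenberg}, there is then a measurable $f_\vartheta$ such that $(f_\vartheta(V,W), V)$ has the law of $(Y_\vartheta, V_\vartheta)$, where $V$ and $W$ are independent uniforms. By \eqref{eq:super}, for each $v < 1$ some $y$ has $p_y(\vartheta) \geq v$. So, after changing $f_\vartheta$ on a Lebesgue null set, $(f_\vartheta(v,w), v) \in \UU_\vartheta$ for all $v,w \in (0,1)$. Now restrict $\UU$ to the points whose heights $v_\vartheta$ share a common value $v \in (0,1)$, and let $\prob_U$ be the law of $(f_\vartheta(V,W), V)_{\vartheta \in \Theta}$. The single random set $\rs = \{u: v \geq T\}$ satisfies P1 and P2 as before, and
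\[ \Theta_x(\rs) = \{\vartheta: p_x(\vartheta) \geq T\}. \]
This set meets $A$ with probability $\sup_{\vartheta \in A} p_x(\vartheta)$, so Theorem~\ref{thm:main} holds with an ordinary IM.

\section{Examples}
\label{S:examples}

\subsection{Binomial problem}

For $X \sim \bin(n,\theta)$, with distribution function $F_\theta$, the Clopper--Pearson intervals have
\[ p_x(\vartheta) = \min\bigl[1, \, 2F_\vartheta(x), \, 2\{1 - F_\vartheta(x-1)\}\bigr]. \]
Take $n = 2$ and $\vartheta = \frac14$. Then $\UU_\vartheta$ consists of three vertical segments over $y = 0,1,2$, of heights $1$, $\frac78$, and $\frac1{16} \times 2 = \frac18$. The law of $(Y_\vartheta, V_\vartheta)$ is length measure on the portions $(\frac7{16}, 1)$, $(\frac1{16}, \frac7{16})$, and $(0, \frac1{16})$ of these segments. The plausibility of $\vartheta$ is the chance that a uniform cut meets the segment over the observed $x$. Removing the unused tops of the segments leaves the heights $1$, $\frac7{16}$, and $\frac1{16}$, which are the recalibrated values $q_x(\vartheta)$ of Section~\ref{SS:other}.

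\subsection{Normal mean problem}
\label{SS:normal}

Let $X \sim \nm(\theta,1)$ and $\phi(\theta) = \theta$, let $F$ be the standard normal distribution function, and take
\[ C_\alpha(x) = [x - z_\alpha, x + z_\alpha], \quad z_\alpha = F^{-1}(1 - \tfrac\alpha2). \]
The association $X = \theta + U$ is compatible, since it can always be solved for $\theta$. All the hypotheses of the original theorem hold, including \eqref{eq:exact} at every level. But $\bigcup_{\beta > \alpha} C_\beta(x)$ is the open interval. By Theorem~\ref{thm:main}, no IM with regions inside these intervals attains equality at any level. This is why the equality clause must be amended.

Next, for $\alpha \geq 0.1$, delete the point $x - 1$ from $C_\alpha(x)$. The same hypotheses still hold, and
\[ p_x(0) = 2\{1 - F(|x|)\} \;\text{ for $x \neq 1$}, \qquad p_1(0) = 0.1. \]
Suppose that a valid fused IM on the association $X = \theta + U$, with the usual topology on the line, had its regions inside the modified ones. Put $\gamma(x) = \pl_x(\{0\}) = \prob(\rs_0 \ni x)$. The inclusions give $\gamma(x) \leq p_x(0)$. Under $\theta = 0$, validity gives $\mathsf{E}\,\gamma(X) \geq \frac12 = \mathsf{E}\,p_X(0)$. So $\gamma(x) = p_x(0)$ almost everywhere, and in particular along some sequence $x_k \to 1$ with $x_k \neq 1$. Since $\rs_0$ is closed, Fatou's lemma yields
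\[ 0.1 \geq \gamma(1) \geq \limsup_k \gamma(x_k) = 2\{1 - F(1)\} > 0.3, \]
a contradiction. So any proof of the theorem under its stated hypotheses must be free to change the association or its topology.

\section{Discussion}
\label{S:discuss}

The complete-class theorem rests on one observation: a valid p-value can be coupled to lie above a uniform variable. Once that variable is made a coordinate of the auxiliary space, the predictive random set is a one-sided interval in that coordinate, and the IM returns the p-value function unchanged. The association obtained in this way is built from the given confidence regions. It shows that IMs lose nothing relative to those regions, but it does not address how to choose an efficient IM when no confidence procedure is at hand.

\end{document}
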